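# Sample Size Times Divergence: Asymptotically Tight Space Bounds for Subset-Sum Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The forecasting system FlashP uses GSW sampling to estimate the sum $M$ of a measure, under any constraint, with variance $\Delta M$. We determine, to leading order, the space that any data structure needs for the same mean squared error, even if it is biased and stores no rows. A table has $N$ cells, one for each combination of dimension values. Accuracy is required for every table over a finite set of values and every subset of cells. Space is averaged over tables with i.i.d. cells, and a shared random seed is free.

For one measure, the optimal space is $(1+o(1))\,sD$. Here $s$ is the nominal sample size, $D$ is the KL divergence of the measure from uniform, the distribution has a fixed nonconstant shape, and $1\ll s\ll N$. A suitably coded proportional sample is therefore optimal, including the leading constant. For $k$ measures with a fixed distribution and fixed $\Delta$, we express the limiting space per cell as a minimum of mutual information. As the fraction of nonempty cells then tends to zero, a coded GSW sample weighted by the largest measure is optimal to leading order. Arithmetic-mean weights are optimal in the same limit when the columns are days and all linear forecasts must be supported. In contrast, we construct dense tables on which every encoding of $k$ GSW samples, however coordinated, is $\Omega(k/\log k)$ times larger than necessary.

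## 1 Introduction

FlashP [1] trains forecasting models on aggregates estimated from an in-memory sample. Its GSW sampler keeps a row of weight $w$ with probability $w/(\Delta+w)$. When the weights equal the measure, the estimate of the sum $M(C)$ under a constraint $C$ is unbiased and has variance exactly $\Delta M(C)$ [1, Appendix A.2]. To serve several measures with one sample, FlashP takes their geometric or arithmetic mean as the weight.

**Motivating question and challenges.** Memory limits this design, so we ask how far the memory can be reduced at the same accuracy. The sharp optimality results for weighted sampling compare samples with other samples and count rows [3, 4, 6]. A system has more options. It can hash the data, precompute aggregates, fit a model and sample the residuals, or accept some bias.

A sharp lower bound against all these options faces two difficulties. First, the estimate can be any function of the summary and the constraint, so it need not split into contributions from rows. Second, the permitted error depends on the answer. The hard constraints must therefore be correlated with the data, and they reveal information to the estimator.

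**The model and its restrictions.** FlashP allows any logical expression over the dimensions, so we allow any subset of cells. Our upper bounds are accurate on every table over the given values. Our lower bounds concern expected size when cells are drawn independently from a finitely supported distribution, and hence also bound worst-case size. The encoder and the estimator share a free random seed, and running time is unrestricted.

**Contributions and organization.** Section 3 shows that any summary can be replaced by independent, nearly unbiased estimates of single cells that carry almost no more information. For a fixed distribution and fixed $\Delta$, this gives an exact formula for the space per cell as $N\to\infty$.

Section 4.1 treats one measure. If no cell exceeds $\kappa\Delta$, where $\kappa\le1$, the optimal space lies between $sD/(1+\kappa)$ and $sD$, up to explicit error terms. At small sampling rates, the cost of a sampled row can thus be reduced from $\ln N$ to $D$, and to leading order no further.

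Section 4.2 treats several measures. It identifies the optimal GSW weights in the limit of sparse tables. It also gives dense tables on which keeping a sample for each measure loses a factor $\Omega(k/\log k)$, however the samples are shared and coded.

Section 5 discusses related work. All proofs are in Appendix A.

## 2 Problem Overview

Logarithms are natural and sizes are in nats, so one bit counts as $\ln2$.

**Data model.** A *cell* $c\in[N]$ is a combination of dimension values. A *table* assigns to each cell a vector $m_c=(m_c^{(1)},\dots,m_c^{(k)})$ from a finite set $\mathcal X\subset\mathbb R_{\ge0}^k$. This vector holds the totals of the $k$ measures over the rows in the cell, and it is $0$ for an empty cell. For $C\subseteq[N]$, let
$$M^{(j)}(C)=\sum_{c\in C}m_c^{(j)}.$$
Let $F$ be a distribution with support $\mathcal X\ne\{0\}$, and let $X\sim F$. A *random table* has independent cells $X_1,\dots,X_N\sim F$.

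**Summarization task.** A *summary* consists of an encoder and an estimator that share a seed $\omega$ independent of the table. The encoder, which may also use private randomness, outputs a word $Y$ from a binary code that is prefix-free for each $\omega$. Given $(Y,\omega,C,j)$, the estimator returns $\hat M^{(j)}(C)$. Both may depend on $F$. The *size* of the summary is the expected length of $Y$ on a random table.

**Definition 1 ($\Delta$-accuracy).** *A summary is $\Delta$-accurate if, for every table, every $C\subseteq[N]$ and every $j$,*
$$\mathbf E\big[(\hat M^{(j)}(C)-M^{(j)}(C))^2\big]\le\Delta\,M^{(j)}(C).$$
*We write $B(F,N,\Delta)$ for the infimum of the sizes of such summaries.*

This is the accuracy of one optimal GSW sample per measure. Different values of $\Delta$ for different measures can be handled by rescaling the columns.

### 2.1 Overview of the Proofs

**Upper bounds.** We use the following coding result of Li and El Gamal [11, proof of Theorem 1], which strengthens Harsha et al. [10]. Suppose the seed contains a sequence of independent draws from a distribution $Q$, together with an independent Poisson process. An encoder that knows a distribution $P$ with $\mathrm{KL}(P\|Q)<\infty$ can choose an index $K$ such that the $K$-th draw has law $P$ and $\mathbf E\ln K\le \mathrm{KL}(P\|Q)+2$. With Elias's code for $K$, a draw from $P$ therefore costs at most
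$$\mathrm{KL}(P\|Q)+2\ln\big(1+\mathrm{KL}(P\|Q)\big)+O(1)\tag{1}$$
in expectation.

**Lower bounds.** We give the estimator a random constraint and measure how its answer changes when one cell is added. The average change serves as an estimate of that cell. Accuracy forces this estimate to have small variance and, for a suitable distribution of constraints, small bias. The constraints depend on only a small random fraction of the cells, which limits the information they reveal.

## 3 From Summaries to Cell Estimates

In Definition 2 and Theorem 3 we rescale the measures so that $\Delta=1$. Put $s_j=N\,\mathbf E X^{(j)}$ and $s=\sum_j s_j$.

**Definition 2 (Channel and defect).** *A channel is a conditional law of $U\in\mathbb R^k$ given $X$, with finite second moments. Its bias and mean squared error at $x$ are*
$$e_j(x)=\mathbf E[U^{(j)}-x^{(j)}\mid X=x],\qquad v_j(x)=\mathbf E[(U^{(j)}-x^{(j)})^2\mid X=x].$$
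*Its defect is*
$$\operatorname{def}(U)=\sum_j\mathbf E\big[\,|e_j(X)|+(v_j(X)-X^{(j)})_+\big].$$

For example, take one measure, and let $U=1+x$ with probability $x/(1+x)$ and $U=0$ otherwise. This channel is optimal GSW sampling, and its defect is zero. Applying any channel of defect zero independently to all cells and adding the outputs over $C$ gives a $1$-accurate estimate. The next theorem says that no summary does much better than this construction.

**Theorem 3 (Reduction to one cell).** *Let $(k/s)^{1/6}\le\delta\le1/4$. Suppose a summary of size $b$ has mean squared error at most $M^{(j)}(C)+\delta^3s_j$ for every table, every $C$ and every $j$. Then there is a channel with*
$$N\,I(X;U)\le\frac{b}{1-2\delta},\qquad N\operatorname{def}(U)\le8\delta s.$$

The constants do not depend on $F$ or on the number of values. Because of the slack $\delta^3s_j$, the theorem does not rely on accuracy for single cells or other very small slices.

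Return now to general $\Delta$, and define
$$R(F,\Delta)=\inf\Big\{I(X;U):\ \mathbf E[U\mid X]=X,\ \ \mathbf{Var}[U^{(j)}\mid X]\le\Delta X^{(j)}\text{ for all }j\Big\}.$$

**Theorem 4 (Space per cell).** *For fixed $F$ and $\Delta$,*
$$\lim_{N\to\infty}B(F,N,\Delta)/N=R(F,\Delta).$$

FlashP requires unbiased estimates and samples its rows independently. Theorem 4 shows that, in this limit, neither unbiasedness nor independence across cells costs any space.

## 4 How Far GSW Sampling Can Be Improved

### 4.1 A Single Measure

Let $k=1$ and $\mu=\mathbf EX$. Define
$$s=\frac{N\mu}{\Delta},\qquad \kappa=\frac{\max\mathcal X}{\Delta},\qquad D=\mathbf E\Big[\frac X\mu\ln\frac X\mu\Big],\qquad \Lambda=\ln\frac{s\max\mathcal X}{\mu}.$$
The expected size of the optimal GSW sample lies between $s/(1+\kappa)$ and $s$. If $F$ is the empirical distribution of a table, then $D$ is the KL divergence of that table's normalized measure from the uniform distribution on cells.

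For example, suppose that $2^{24}$ of $2^{40}$ cells are nonempty and have equal values. A cell identifier takes 40 bits, while $D$ is 16 bits.

**Theorem 5 (Space for one measure).** *If $\kappa\le1$ and $s\ge4096$, then*
$$\frac{sD}{1+\kappa}-55\,\Lambda s^{5/6}\ \le\ B(F,N,\Delta)\ \le\ sD+O\big(\ln(2+s+sD)\big).$$
*The implied constant is absolute. The upper bound is attained by a coded sample drawn in proportion to the measure, and this summary does not need to know $F$.*

In particular, fix a nonconstant law for $X/\mu$, and let $s\to\infty$ with $s/N\to0$. Then $\kappa\to0$ and
$$B(F,N,\Delta)=(1+o(1))\,sD.$$

No sparsity assumption is needed. For instance, when the measure is nearly constant, one can reduce the number of sampled rows by a large factor by subtracting a baseline and sampling the residuals. Theorem 5 shows that this saves no space, to leading order, over the coded proportional sample.

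The proof gives a little more. For any $\delta\in[s^{-1/6},1/4]$, the lower bound holds with error term $55\Lambda\delta s$ even if every mean squared error may exceed its allowance by $\delta^3s\Delta^2$.

### 4.2 One Summary for Several Measures

**Sparse tables.** In high dimensions most cells are empty. Suppose $X=0$ with probability $1-\gamma$, and otherwise $X$ has a distribution $G$ on nonzero vectors. For weights $w(x)$ with $w(0)=0$, define
$$\pi_w(x)=\frac{w(x)}{\Delta+w(x)},\qquad L_w=\mathbf E[\pi_w(X)]\ln\frac1\gamma,\qquad E_w=\gamma\sum_{x\ne0}G(x)\,\pi_w(x)\ln\frac{e}{G(x)}.$$
For the weights used below, $E_w/L_w\to0$ as $\gamma\to0$ with $G$ and $\Delta$ fixed.

**Corollary 6 (Maximum weights).** *For $w(x)=\max_jx^{(j)}$,*
$$L_w\le R(F,\Delta)\le L_w+E_w.$$
*A coded GSW sample with these weights meets the upper bound as $N\to\infty$.*

Maximum weights come from multi-objective sampling [5, 6]. The corollary shows that on sparse tables they are optimal to leading order among all data structures.

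For a comparison with FlashP's choices, let $G$ be uniform on $(4,4)$, $(1,4)$ and $(4,1)$. A GSW sample is $\Delta$-accurate only if its weights dominate every measure. The geometric mean must therefore be multiplied by $2$, and the arithmetic mean by $8/5$. As $\Delta\to\infty$, these choices keep $4/3$ and $6/5$ times as many rows as maximum weights.

**Linear forecasts.** Now let the $k$ columns be the values of one measure on $k$ days. With an independent optimal GSW sample for each day, a fixed linear forecast $\sum_jh_jM^{(j)}(C)$ is estimated with variance $\Delta\sum_jh_j^2M^{(j)}(C)$. Call a summary *$\Delta$-accurate for forecasts* if it achieves at most this mean squared error for every table, every $C$ and every $h\in\mathbb R^k$.

**Corollary 7 (Arithmetic-mean weights).** *Let $w(x)=\sum_jx^{(j)}$, and fix $F$ and $\Delta$. As $N\to\infty$, the optimal size of a summary that is $\Delta$-accurate for forecasts lies between $N(L_w-o(1))$ and $N(L_w+E_w+o(1))$. A coded GSW sample with these weights meets the upper bound.*

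This is FlashP's arithmetic compressed sampler with parameter $\Delta/k$, applied across days. When $w\ll\Delta$, its inclusion probability is nearly the sum of the daily ones. On sparse tables, the cost of a fresh sample for each day is then essentially unavoidable for this guarantee.

**Dense tables.** Theorem 5 might suggest that the best summary for several measures is a well-coordinated collection of samples. This is false in general.

Say that a summary *contains a sample for each measure* if sets $S_1,\dots,S_k$ can be generated from $(Y,\omega)$ with
$$\mathbf{Pr}[c\in S_j]=p(m_c^{(j)})\quad\text{for every table, cell and measure.}$$
Here $p(t)$ is either the GSW probability $t/(\Delta+t)$ or the proportional probability $t/\Delta$. The sets may have any dependence and any encoding. A $\Delta$-accurate compressed GSW sample that stores its rows' measures is included, since it can be thinned to give each $S_j$.

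**Proposition 8 (A gap for dense tables).** *Let $k=2^r-1\ge3$ and $\Delta\ge2$. There is a distribution $F$ on $\{1-1/k,\,1+1/k\}^k$ such that*
$$R(F,\Delta)\le\frac{\ln(k+1)}{k(k-1)\Delta},$$
*while every summary that contains a sample for each measure has size at least $N/(14k\Delta)$. As $N\to\infty$, such summaries are too large by a factor of at least $(k-1)/(14\ln(k+1))$.*

This is close to the largest possible loss. If no value exceeds $\Delta$, Theorem 5 shows that $k$ separately coded proportional samples use at most $2kR(F,\Delta)+o(1)$ space per cell.

## 5 Related Work

**Optimality among samples.** Priority sampling [2] is essentially variance-optimal among sampling schemes [3, 4]. Cohen, Kaplan and Sen [5] coordinate samples for several weight assignments. The closest result on sampling is due to Cohen [6, Theorem 3.1]. Using single-key queries and nonnegative unbiased estimators, she shows that the guarantee of Definition 1 forces each inclusion probability to be at least the GSW probability. Our lower bounds allow bias and arbitrary encodings, and they count bits.

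**Lower bounds for arbitrary summaries.** Liberty et al. [7] show that uniform sampling is a space-optimal sketch for itemset frequencies, up to constant or iterated-logarithmic factors. Their queries are short conjunctions, so their bounds apply to a narrower query class than ours. Pagh, Stöckel and Woodruff [8] give lower bounds for summaries of set intersections. These results do not determine the leading constant or its dependence on the distribution of the weights.

The closest sharp result is by Hadar et al. [9]. They find the exact constant for estimating the correlation of binary symmetric or Gaussian variables under a uniform error bound, even with interaction. Like them, we study the estimator's response to a small change in the query distribution. We treat arbitrary finitely supported weights, several measures, and an error allowance that depends on the answer.

**Tools.** The coding step is from [10, 11]. The proof of Theorem 3 uses biased Fourier coefficients and the Margulis–Russo derivative formula [14]. It also uses the random-order chain rule behind the area theorem of coding theory [13]. Bounding KL divergence through moments along a mixture path follows Nishiyama and Sason [12]. The channel in Proposition 8 is a difference estimator from survey sampling [15].

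## 6 Conclusions

For one measure at small sampling rates, the space needed for GSW accuracy is the sample size times the divergence of the measure from uniform, to leading order. Coding the sample is the only gain available. For several measures, the right GSW weights remain optimal in the sparse limit, while some dense tables admit summaries smaller by a factor nearly linear in $k$.

These are asymptotic statements about space. The error term in Theorem 5 is too large to certify optimality at FlashP's sample sizes, and the coding step can take exponential time. The hard constraints are random subsets with long descriptions. Sharp bounds for short conjunctions, or for correlated cells, remain open here.

## A Deferred Proofs

Throughout, the table is random and $W=(Y,\omega)$. Since the code is prefix-free and the seed is independent of the table, a summary of size $b$ satisfies
$$I(X_1,\dots,X_N;W)\le H(Y\mid\omega)\le b.\tag{2}$$

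### A.1 Proof of Theorem 3

Fix functions $\alpha_j:\mathcal X\to[-1,1]$ and $\beta_j:\mathcal X\to[0,1]$. We first construct a channel, depending on these functions, that satisfies the information bound and
$$N\sum_j\mathbf E\big[\alpha_j(X)e_j(X)+\beta_j(X)\big(v_j(X)-X^{(j)}\big)\big]\le7\delta s.\tag{3}$$

**A random constraint.** Fix $j$ and omit its index, except in $s_j$. The functions $\alpha,\beta$ still depend on the whole vector in a cell. Let $\theta\in[-1,1]$. Given the table, label the cells independently of each other and of $W$. Cell $c$ is

- *free* with probability $\delta\beta(X_c)$,
- *in* with probability $\delta^3(1+\theta\alpha(X_c))$,
- *out* otherwise.

The probability of not being out is at most $\delta+2\delta^3\le2\delta$. Toss an independent coin with heads probability $\delta$ for each free cell. Let $C$ consist of the in cells and the free cells whose coins show heads.

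Put $Z=\hat M(C)-M(C)$. Given the table, $C$ is independent of $W$, so the accuracy assumption gives
$$\mathbf EZ^2\le\mathbf E\,M(C)+\delta^3s_j\le\delta^2N\,\mathbf E[\beta(X)X]+3\delta^3s_j\le2\delta^2s_j.\tag{4}$$

Define
$$U_c=\mathbf E_{\rm coins}\big[\hat M(C\cup\{c\})-\hat M(C\setminus\{c\})\big].$$
This variable has a finite second moment and depends only on $W$ and the labels of the other cells. The change in $Z$ caused by adding $c$, averaged over the coins, is $U_c-X_c$.

**Variance.** Condition on the table, $W$ and the labels. The standardized coins are orthonormal, and the coefficient of $Z$ on the coin of a free cell $c$ is $\sqrt{\delta(1-\delta)}\,(U_c-X_c)$. Apply Bessel's inequality and take expectations. Given the table, the label of $c$ is independent of $U_c$, so
$$\mathbf EZ^2\ge\delta^2(1-\delta)\sum_c\mathbf E\big[\beta(X_c)(U_c-X_c)^2\big].$$
Combining this with (4) and $N\,\mathbf E[\beta(X)X]\le s_j$ gives, for every $\theta$,
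$$\sum_c\mathbf E\big[\beta(X_c)\big((U_c-X_c)^2-X_c\big)\big]\le\frac{4\delta s_j}{1-\delta}\le\frac{16}3\delta s_j.\tag{5}$$

**Bias.** The function $g(\theta)=\mathbf EZ$ is a polynomial, and $|g(\theta)|\le\delta\sqrt{2s_j}$ on $[-1,1]$ by (4). Increasing $\theta$ moves probability from out to in at rate $\delta^3\alpha(X_c)$ in cell $c$. The product rule gives
$$g'(\theta)=\delta^3\sum_c\mathbf E[\alpha(X_c)(U_c-X_c)].$$
By the mean value theorem, there is a $\theta=\theta_j$ at which
$$\Big|\sum_c\mathbf E[\alpha(X_c)(U_c-X_c)]\Big|\le\frac{\sqrt{2s_j}}{\delta^2}.\tag{6}$$
Fix this $\theta_j$. Since $k\le\delta^6s$, the right sides of (6) sum over $j$ to at most $\sqrt{2ks}/\delta^2\le\sqrt2\,\delta s$. The right sides of (5) and (6) together therefore sum to at most $7\delta s$.

**Information.** We generate the labels for all $k$ measures jointly. Give each cell an independent uniform time $\tau_c\in[0,1]$. A cell with $\tau_c>2\delta$ is out for every measure. A cell with $\tau_c\le2\delta$ is labeled using fresh randomness, with the free and in probabilities above divided by $2\delta$. Each measure then has the required distribution of labels. From now on $X_c$ and $U_c$ denote vectors in $\mathbb R^k$.

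Let $A_c(t)$ consist of the times of all cells other than $c$, together with the values of those among them whose time is at most $t$. It is independent of $X_c$. Set
$$f_c(t)=I\big(X_c;W,A_c(t)\big)=I\big(X_c;W\mid A_c(t)\big).$$
By data processing, $f_c$ is nondecreasing. The vector $U_c$ is computed from $W$, $A_c(2\delta)$ and fresh randomness, so $I(X_c;U_c)\le f_c(2\delta)$.

Expand the information in (2) by the chain rule, taking the cells in order of their times. This gives
$$b\ge\sum_c\int_0^1f_c(t)\,dt\ge(1-2\delta)\sum_cI(X_c;U_c).$$

Define a channel by averaging, over $c$, the conditional laws of $U_c$ given $X_c$. Mutual information is convex in the channel, so $N\,I(X;U)\le b/(1-2\delta)$. Inequalities (5) and (6) give (3).

**One channel for all test functions.** The channels satisfying the information bound form a convex set. The finite vector of numbers $e_j(x)$ and $v_j(x)-x^{(j)}$ is an affine function of the channel. The left side of (3) is bilinear in this vector and in $(\alpha,\beta)$, which ranges over a compact convex set. Its maximum over $(\alpha,\beta)$ is $N\operatorname{def}(U)$.

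By the minimax theorem, the infimum of $N\operatorname{def}(U)$ over these channels is at most $7\delta s$. Some channel therefore has $N\operatorname{def}(U)\le8\delta s$. $\square$

### A.2 Proof of Theorem 4

**Upper bound.** Take a channel that is feasible for $R(F,\Delta)$. For a given table, let $P$ be the law of its independent outputs $U_1,\dots,U_N$. Let $Q$ be the $N$-fold product of the marginal law of $U$. The divergence $\mathrm{KL}(P\|Q)$ is finite for every table, and its average is $N\,I(X;U)$.

By (1) and Jensen's inequality, the outputs can be transmitted with size $N\,I(X;U)+O(\ln(2+N))$. The estimate $\sum_{c\in C}U_c^{(j)}$ is unbiased and has variance at most $\Delta M^{(j)}(C)$.

**Lower bound.** Rescale to $\Delta=1$, and take a sequence of $N$ along which $B/N$ tends to its lower limit $\ell$. Apply Theorem 3 to nearly optimal summaries, with $\delta=(k/s)^{1/6}\to0$. We obtain channels with $I(X;U)\le\ell+o(1)$ and defect tending to zero.

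Since $\mathcal X$ is finite and every value has positive probability, their conditional second moments are bounded. Along a subsequence, all the conditional laws converge weakly. The limit is unbiased by uniform integrability, and it satisfies the variance constraints by Fatou's lemma. Mutual information is lower semicontinuous under weak convergence, so $R(F,\Delta)\le\ell$. $\square$

### A.3 Proof of Theorem 5

**Upper bound.** Let the table have total $M$. Round $M/\Delta$ randomly to an adjacent integer $n$ with $\mathbf En=M/\Delta$. Then $\mathbf{Var}\,n\le\mathbf En$. Send $n$ with Elias's code. If $n>0$, use (1) to send $n$ independent cells drawn with probabilities $m_c/M$, taking $Q$ uniform on $[N]^n$.

Estimate $M(C)$ by $\Delta$ times the number of draws in $C$. This is exact when $M=0$. Otherwise put $q=M(C)/M$. The estimate is unbiased, and its variance is
$$\Delta^2\big(q(1-q)\,\mathbf En+q^2\,\mathbf{Var}\,n\big)\le\Delta M(C).$$

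With $\bar m=M/N$, the divergence in (1), averaged over $n$, equals
$$\frac1\Delta\Big(\sum_cm_c\ln m_c-N\bar m\ln\bar m\Big).$$
By convexity of $t\ln t$, its expectation on a random table is at most $sD$. Jensen's inequality bounds the remaining terms by $O(\ln(2+s+sD))$.

**Lower bound.** Rescale to $\Delta=1$, so that $X\le\kappa\le1$. Let $\delta\in[s^{-1/6},1/4]$, and take the channel of Theorem 3 for a summary of size $b$. Its defect is at most $8\delta\mu$.

Put $r(x)=(v(x)-x)_++2|e(x)|$, $\bar e=\mathbf E\,e(X)$ and $\bar r=\mathbf E\,r(X)$. Then
$$\mathbf E|e(X)|\le8\delta\mu,\qquad\bar r\le16\delta\mu,\tag{7}$$
and
$$\mathbf E[U^2\mid X=x]=v(x)+2x\,e(x)+x^2\le(1+\kappa)x+r(x).$$

Fix $x$. Let $P$ be the law of $U$ given $X=x$, let $Q$ be its marginal law, and let $P_t=(1-t)Q+tP$. Taylor's formula gives, for $y\ge0$,
$$\varphi(y):=y\ln y-y+1=\int_0^1(1-t)\frac{(y-1)^2}{1-t+ty}\,dt.$$
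Applying this to the likelihood ratio $dP/dQ$ yields
$$\mathrm{KL}(P\|Q)=\int_0^1(1-t)J_t\,dt,\qquad J_t=\int\frac{(dP-dQ)^2}{dP_t}\ge0.$$
Completing the square shows that, for every real $\lambda$,
$$J_t\ge2\lambda(\mathbf E_PU-\mathbf E_QU)-\lambda^2\,\mathbf E_{P_t}U^2.$$

Set $y=x/\mu$, $y_t=1-t+ty$ and $h_t=(y-1)/y_t$. We have
$$\mathbf E_PU-\mathbf E_QU=\mu(y-1)+e(x)-\bar e,$$
$$\mathbf E_{P_t}U^2\le(1+\kappa)\mu y_t+t\,r(x)+(1-t)\bar r.$$
Choosing $\lambda=h_t/(1+\kappa)$ gives
$$J_t\ge\frac{\mu}{1+\kappa}\cdot\frac{(y-1)^2}{y_t}-2|h_t|\big(|e(x)|+|\bar e|\big)-h_t^2\big(t\,r(x)+(1-t)\bar r\big).\tag{8}$$

We integrate (8) against $1-t$ over $[0,1-\delta]$. If $y\le1$, then $(1-t)|h_t|\le1$. If $y>1$, then $th_t\le1$, $\int_0^1h_t\,dt=\ln y$ and $\int_0^1h_t^2\,dt=(y-1)^2/y$. Also $\Lambda\ge\max\{8,\ln(1/\delta),\ln y\}$. In both cases, therefore,
$$\int_0^{1-\delta}(1-t)|h_t|\,dt\le\Lambda,\qquad\int_0^{1-\delta}t(1-t)h_t^2\,dt\le\Lambda,$$
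$$\int_0^{1-\delta}(1-t)^2h_t^2\,dt\le1+y,\qquad\int_{1-\delta}^1(1-t)\frac{(y-1)^2}{y_t}\,dt\le\delta(1+y).$$
It follows that
$$\mathrm{KL}(P\|Q)\ge\frac{\mu\,\varphi(y)}{1+\kappa}-(1+y)(\delta\mu+\bar r)-\Lambda\big(2|e(x)|+2|\bar e|+r(x)\big).$$

Average over $x\sim F$. Using $\mathbf Ey=1$, $\mathbf E\varphi(y)=D$ and (7), we get
$$I(X;U)\ge\frac{\mu D}{1+\kappa}-(34+48\Lambda)\delta\mu.$$
Finally, $b\ge(1-2\delta)N\,I(X;U)$ and $D\le\Lambda$, so
$$b\ge\frac{sD}{1+\kappa}-(34+50\Lambda)\delta s\ge\frac{sD}{1+\kappa}-55\Lambda\delta s.$$
Taking $\delta=s^{-1/6}$ proves the theorem. $\square$

### A.4 Proofs of Corollaries 6 and 7

**Lower bound in Corollary 6.** Let $U$ be feasible for $R(F,\Delta)$. When $X=0$, it has mean and variance zero, so $U=0$. When $x^{(j)}>0$, the Cauchy–Schwarz inequality gives
$$\mathbf{Pr}[U\ne0\mid X=x]\ge\frac{(x^{(j)})^2}{(x^{(j)})^2+\Delta x^{(j)}}=\frac{x^{(j)}}{\Delta+x^{(j)}}.$$
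Hence $\mathbf{Pr}[U\ne0]\ge\mathbf E\pi_w(X)$ for maximum weights.

Given a nonzero output, the posterior law of $X$ is supported on a set of prior probability $\gamma$. Its divergence from $F$ is therefore at least $\ln(1/\gamma)$. Averaging over the output gives $I(X;U)\ge L_w$.

**Upper bounds.** For either choice of $w$, let $V=X$ with probability $\pi_w(X)$ and $V=0$ otherwise. Put $U=V/\pi_w(V)$ when $V\ne0$, and $U=0$ otherwise. This is GSW sampling.

Write $\bar\pi=\mathbf E\pi_w(X)$. An output $V=x\ne0$ determines $X$, so its posterior divergence is $\ln(1/(\gamma G(x)))$. Given $V=0$, the posterior is pointwise at most $F/(1-\bar\pi)$. That output contributes at most $(1-\bar\pi)\ln(1/(1-\bar\pi))\le\bar\pi$ to the mutual information. Thus
$$I(X;U)\le I(X;V)\le L_w+E_w.$$

The channel is unbiased, and for $x\ne0$,
$$\mathbf{Var}[h\cdot U\mid X=x]=\frac{\Delta\,(h\cdot x)^2}{w(x)}.$$
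For maximum weights and $h$ the $j$-th unit vector, this is at most $\Delta x^{(j)}$. For $w(x)=\sum_jx^{(j)}$, it is at most $\Delta\sum_jh_j^2x^{(j)}$ for every $h$, by Cauchy–Schwarz. Coding the independent outputs as in A.2 proves both upper bounds.

**Lower bound in Corollary 7.** Taking $h=(1,\dots,1)$ gives a $\Delta$-accurate summary for the single measure $w(X)$. Indeed, an encoder given the values $w(X_c)$ can privately draw the vectors $X_c$ from their conditional laws and run the original encoder. This measure is nonzero with probability $\gamma$. Theorem 4 and Corollary 6, applied to it, give the bound. $\square$

### A.5 Proof of Proposition 8

Put $\varepsilon=1/k$. Index the measures by the nonzero $j\in\mathbb F_2^r$, and let $\chi_j(z)=(-1)^{j\cdot z}$. Draw $z$ uniformly from $\mathbb F_2^r$ and set
$$X^{(j)}=1+\varepsilon\chi_j(z).$$
The vector $X$ determines $z$.

**A small summary.** Let $q=\varepsilon^2/(\Delta(1-\varepsilon))<1$. With probability $q$, output $U^{(j)}=1+\varepsilon\chi_j(z)/q$ for all $j$. Otherwise output the all-ones vector. This channel is unbiased, and each coordinate has variance at most $\varepsilon^2/q=\Delta(1-\varepsilon)\le\Delta X^{(j)}$. Therefore
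$$R(F,\Delta)\le q\ln(k+1)=\frac{\ln(k+1)}{k(k-1)\Delta}.$$

**Summaries that contain samples.** Write $p(1\pm\varepsilon)=\bar p\,(1\pm\eta)$. For proportional sampling, $\eta=\varepsilon$ and $\bar p\eta^2=\varepsilon^2/\Delta$. For GSW sampling,
$$\eta=\frac{\varepsilon\Delta}{\Delta+1-\varepsilon^2}\le\varepsilon,\qquad\bar p\eta^2\ge\frac{\varepsilon^2\Delta^2}{(\Delta+1)^3}\ge\frac{8\varepsilon^2}{27\Delta}.$$

Let $V_c=\{j:c\in S_j\}$, and let $z_c$ be the point underlying cell $c$. The cells are independent, so (2) and data processing give
$$b\ge\sum_cI(X_c;W)\ge\sum_cI(z_c;V_c).$$

Put $\lambda=\eta/2$. For every fixed set $V$ of measures, $|\lambda\sum_{j\in V}\chi_j|\le1/2$. The characters have mean zero and are orthonormal, and $e^t\le1+t+t^2$ for $|t|\le1$. Hence
$$\mathbf E_z\exp\Big(\lambda\sum_{j\in V}\chi_j(z)\Big)\le1+\lambda^2|V|\le e^{\lambda^2|V|}.$$

Apply the variational formula for KL divergence to the posterior of $z_c$ given $V_c$. Since $\mathbf{Pr}[j\in V_c\mid z_c]=\bar p\,(1+\eta\chi_j(z_c))$, we obtain
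$$I(z_c;V_c)\ge\mathbf E\Big[\lambda\sum_{j\in V_c}\chi_j(z_c)-\lambda^2|V_c|\Big]=k\bar p\,(\lambda\eta-\lambda^2)=\frac{k\bar p\eta^2}{4}\ge\frac1{14k\Delta}.$$
Summing over the cells gives the size bound, and Theorem 4 gives the ratio. $\square$
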